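# Polynomial Sample Complexity for Flow Matching without the Grönwall Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahoo, Gaur and Aggarwal showed that flow matching by empirical risk minimization attains $W_2\lesssim K(\varepsilon+\sqrt{\varepsilon_{\rm app}})$ from $\widetilde O(\varepsilon^{-2})$ samples. Their factor $K=e^{L}$ is exponential in the Lipschitz bound $L$ of the network class. We remove this exponential for the same estimator and the same deterministic sampler, when the base is Gaussian and the activations are tanh or sigmoid.

The main step is a stability theorem: velocity error $\varepsilon$ causes Hellinger error $O(L\varepsilon\log(dL/\varepsilon))$ up to a time $1-O(1/L)$. It needs no smoothness of the target and no bound on the Jacobian error. At the terminal time it gives polynomial sample complexity, of order $\varepsilon^{-2}$ in $W_1$ and $\min\{C_{\rm P}\varepsilon^{-2},\varepsilon^{-4}\}$ in $W_2$, where $C_{\rm P}$ is the Poincaré constant of the target. We show that both $W_2$ regimes are unavoidable, that the stability theorem is sharp, and that the exponential is necessary if only a Lipschitz bound is used.

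## 1 Introduction

Flow matching [12, 13] fits a velocity field by least squares and generates samples by solving the resulting ODE. A guarantee for it has two parts: a bound on the regression error, and a bound on how much the ODE amplifies that error.

Sahoo, Gaur and Aggarwal [1] prove a fast rate for the first part. For the second they use the Grönwall-type estimate of [2], which costs a factor $K=e^L$. For a tanh network with $D$ layers of spectral norm $V$, the class-wide Lipschitz bound is $L=V^D$. Wasserstein accuracy $\varepsilon$ is then certified only with about $\exp(2V^D)\varepsilon^{-2}$ samples, and only if the approximation error is below $\exp(-2V^D)\varepsilon^2$. Later analyses retain the factor [7], keep its exponent small through conditions on the target and the fitted field [8, 9], or switch to a stochastic sampler [10]. We ask:

> Does the unmodified flow-matching ODE have sample complexity polynomial in the Lipschitz bound of the network class?

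It does, for Gaussian paths and analytic activations. Let $p_t$ and $\hat p_t$ be the true and generated laws. For tanh and sigmoid networks we prove

$$
\mathsf H(\hat p_T,p_T)\le C\,L\,\varepsilon\log(dL/\varepsilon),\qquad T=1-\tfrac1{2L},
$$

where $\mathsf H$ is the Hellinger distance and $\varepsilon$ bounds the root mean squared velocity error. On the remaining interval $[T,1]$, Grönwall's inequality costs only a constant.

**Regularity borrowed from the network.** The Hellinger error is driven by a weighted divergence of the velocity error. Earlier work bounds such derivatives by interpolation [3, 4]. That requires high derivatives of the true field and loses powers of $d$. We never estimate those derivatives. Instead, we use the network at a slightly later time to define a contracting diffusion. This diffusion represents the error as the conditional expectation of a field that is both small and as smooth as the network.

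| Work | Metric | Dependence on velocity or score error $\varepsilon$ | Key assumptions |
|---|---|---|---|
| [1, 2] | $W_1,W_2$ | $e^{L}\varepsilon$ | Lipschitz fitted field |
| [6] | KL | $e^{L+\cdots}\varepsilon$ | Both fields and the true score regular |
| [5] | KL | $\varepsilon$, hence $\sqrt\varepsilon$ in Hellinger | Both fields and their divergences Lipschitz |
| [3] | TV, stopped early | $C_kd^{\frac12+\frac1{2k}}\varepsilon^{1-\frac1k}$ | $k$ bounded derivatives; compact support |
| **This paper** | Hellinger, time $T$ | $L\varepsilon\log(dL/\varepsilon)$ | Gaussian path; tanh or sigmoid network |
| **This paper** | $W_1$ | $\widetilde O(RL\varepsilon)$ | Same |
| **This paper** | $W_2$ | $\widetilde O(\min\{R\sqrt{L\varepsilon},(R+\sqrt{C_{\rm P}})L\varepsilon\})$ | Same |

*Table 1: Error propagation for deterministic samplers. Here $R$ is the scale of the data and network outputs. The hypotheses differ between rows.*

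Our contributions are:

- We replace the exponential factor in the main theorem of [1] by polynomial ones, in both the statistical and the approximation term. The result also covers Euler sampling (Theorem 2).
- We prove a Hellinger stability bound in which the dimension enters only logarithmically (Theorem 3).
- We show that this bound is sharp, and that the exponential of [2] is necessary for Lipschitz fields even when every $p_t$ is standard Gaussian (Theorem 4).
- We prove a minimax lower bound matching both $W_2$ regimes (Theorem 5).

## 2 Preliminaries

Let $X_0\sim\pi_0$ and $X_1\sim\pi_1$ be independent in $\mathbb R^d$. Let $X_t=I_t(X_0,X_1)$ be a path between them that is $C^1$ in $t$. Write $p_t$ for its law or density, and put

$$
Z_t=\partial_tX_t,\qquad v^*(x,t)=\mathbb E[Z_t\mid X_t=x].
$$

We use $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. The error of a field $v$ is

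$$
\mathcal E(v)^2=\int_0^1\mathbb E|v(X_t,t)-v^*(X_t,t)|^2\,dt .
$$

The sampler solves $\partial_t\hat X_t=v(\hat X_t,t)$ from $\hat X_0\sim\pi_0$. Its law is $\hat p_t$, and $\hat\pi_1=\hat p_1$.

For densities, $\mathsf H(p,q)^2=\int(\sqrt p-\sqrt q)^2$. The Poincaré constant $C_{\rm P}(\mu)\in[0,\infty]$ is the least $C$ such that $\operatorname{Var}_\mu f\le C\int|\nabla f|^2d\mu$ for smooth $f$. We write $C_{\rm P}=C_{\rm P}(\pi_1)$.

**Definition 1.** For smooth $f:\mathbb R^a\to\mathbb R^{a'}$, regard $\nabla^kf(x)$ as a linear map from $(\mathbb R^a)^{\otimes k}$ to $\mathbb R^{a'}$, both with Euclidean norms. Define

$$
[f]_k=\sup_x\|\nabla^kf(x)\|_{\rm op},\qquad \mathfrak m_f(z)=\sum_{k\ge1}[f]_k\frac{z^k}{k!}.
$$

A measurable field $v$ is *$\Lambda$-analytic* if $[v(\cdot,t)]_k\le k!\Lambda^k$ for all $t$ and all $k\ge1$.

Such a field is $\Lambda$-Lipschitz in $x$ and satisfies $\mathfrak m_{v(\cdot,t)}(1/(2\Lambda))\le1$. For any $\mathbb R^d$-valued $f$ we have $|\nabla^kf|\le\sqrt d\,[f]_k$. Lemma 4 in Appendix B lists the rules for computing with $\mathfrak m$.

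## 3 Assumptions

The first three assumptions follow from those of [1]. The last two are additional.

**Assumption 1 (Data and schedule).** The $n$ training triples are i.i.d. with law $\pi_0\otimes\pi_1\otimes{\rm Unif}[0,1]$. For unit vectors $u$ and $j\in\{0,1\}$, we have $\Pr(|\langle u,X_j\rangle|\ge r)\le2e^{-r^2/\sigma^2}$. Moreover,

$$
|Z_t|\le c_Z(|X_0|+|X_1|+1),\qquad |X_t|\le c_I(|X_0|+|X_1|+1).
$$

**Assumption 2 (Velocity class).** The set $\Theta$ is a compact subset of the unit ball of $\mathbb R^P$. Each $v_\theta$ is continuous, bounded by $B$, and $L_t$-Lipschitz in $x$, with $K=\exp\int_0^1L_t\,dt<\infty$. Also,

$$
|v_\theta(x,t)-v_{\theta'}(x,t)|\le\Gamma(1+|x|)|\theta-\theta'|.
$$

We put $\varepsilon_{\rm app}=\min_\theta\mathcal E(v_\theta)^2$.

*Remark 1.* The networks of [1] have $D\ge2$ layers of spectral norm at most $V$ and bounded $L_\phi$-Lipschitz activations. After rescaling $\theta$, they satisfy Assumption 2 with $L_t=L:=V(L_\phi V)^{D-1}$.

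**Assumption 3 (ERM).** The estimate $\hat\theta$ minimizes $\sum_i|v_\theta(X^i_{t_i},t_i)-Z^i_{t_i}|^2$ over $\Theta$.

**Assumption 4 (Gaussian path).** We have $\pi_0=N(0,I_d)$ and $X_t=\alpha_tX_0+\beta_tX_1$, with $\alpha,\beta\in C^1([0,1];[0,1])$. Put $\omega_t=\alpha_t\dot\beta_t-\dot\alpha_t\beta_t$. For some $c_0\ge1$, the quantities $\alpha_t/(1-t)$, $\beta_t/t$ and $\omega_t$ lie in $[1/c_0,c_0]$, and $|\dot\beta_t|\le c_0$.

*Remark 2.* Rectified flow has $c_0=1$, and the sin/cos schedule has $c_0=\pi/2$. Some condition on the base is needed. Take $\pi_0=\pi_1=\delta_0$ and $v(x,t)=\tanh(Lx+e^{-L})$ with $L\ge1$. Then $\mathcal E(v)\le e^{-L}$. But $\sinh(L\hat X_t+e^{-L})=e^{Lt}\sinh(e^{-L})$, so $\hat X_1\ge1/(2L)$.

**Assumption 5 (Analytic class).** Every $v_\theta$ is $\Lambda$-analytic for some $\Lambda\ge3$.

*Remark 3.* For tanh and sigmoid, the two activations named in [1], this requires no further constraint on the weights. If $L_\phi V\ge2$, it holds with $\Lambda=2L$ for every width and dimension (Lemma 5).

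Throughout, constants denoted by $C$ and $c$ depend only on $c_0$.

## 4 Main Result

### 4.1 Prior Result

For $\delta\in(0,1)$, define

$$
M^2=4\sigma^2\big(d\log5+\log(8n^2/\delta)\big),\qquad L_\ell=2\big(B+c_Z(2M+1)\big).
$$

**Theorem 1 ([1, Theorem 2]).** *Take the networks of Remark 1 with differentiable activations. Suppose Assumptions 1 and 3 hold and the true and learned ODEs have unique $C^1$ flows. With $n=\widetilde O(L_\ell^2P/\varepsilon^2)$ samples, with probability at least $1-\delta$,*

$$
W_2(\hat\pi_1,\pi_1)\le K\sqrt{3\varepsilon^2+27\varepsilon_{\rm app}}.
$$

### 4.2 Error Decomposition

We split the error at an intermediate time, so that the exponential involves only the final interval.

**Proposition 1.** *Suppose $\int_0^1\mathbb E|Z_t|^2dt<\infty$, and let $v$ be bounded and $L_t$-Lipschitz in $x$. For $T\in[0,1]$ and $q\in\{1,2\}$,*

$$
W_q(\hat\pi_1,\pi_1)\le\exp\Big(\int_T^1L_t\,dt\Big)\big(W_q(\hat p_T,p_T)+\mathcal E(v)\big).
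$$

*Proof.* By the chain rule, the narrowly continuous curve $(p_t)$ solves $\partial_tp_t+\operatorname{div}(p_tv^*)=0$ weakly, and $\iint|v^*|^2dp_t\,dt<\infty$. Under these conditions, the superposition principle [14, Theorem 8.2.1] gives a random absolutely continuous path with $\xi_t\sim p_t$ and $\dot\xi_t=v^*(\xi_t,t)$. Couple $\hat X_T$ optimally with $\xi_T$. Grönwall's inequality gives

$$
|\hat X_1-\xi_1|\le e^{\int_T^1L_tdt}\Big(|\hat X_T-\xi_T|+\int_T^1|v-v^*|(\xi_t,t)\,dt\Big).
$$

Take $L^q$ norms. ∎

### 4.3 Our Main Result

Put $\Gamma_M=\Gamma(1+c_I(2M+1))$ and $H_n=P\log(1+2n\Gamma_M/L_\ell)+\log(4/\delta)$. For $\varepsilon\in(0,1]$, put

$$
\kappa=\Lambda\log(d\Lambda/\varepsilon),\qquad R=B+\|X_1\|_4+\sqrt{d+\log(1/\varepsilon)}. \tag{1}
$$

**Theorem 2 (Polynomial sample complexity).** *Suppose Assumptions 1–3 hold and*

$$
n\ge16L_\ell^2H_n/\varepsilon^2=\widetilde O(L_\ell^2P/\varepsilon^2).
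$$

*Write $\bar\varepsilon=\varepsilon+\sqrt{\varepsilon_{\rm app}}$. With probability at least $1-\delta$, the following hold.*

*(a) $\mathcal E(v_{\hat\theta})\le\bar\varepsilon$ and $W_2(\hat\pi_1,\pi_1)\le K\bar\varepsilon$.*

*(b) If Assumptions 4 and 5 also hold, then*

$$
W_1(\hat\pi_1,\pi_1)\le CR\kappa\bar\varepsilon,\qquad
W_2(\hat\pi_1,\pi_1)\le C\min\Big\{R\sqrt{\kappa\bar\varepsilon},\ \big(R+\sqrt{C_{\rm P}}\big)\kappa\bar\varepsilon\Big\}. \tag{2}
$$

*(c) If, in addition, $v_{\hat\theta}$ is $\Lambda$-Lipschitz in $t$, then (2) holds for the Euler sampler with $N\ge4\Lambda(B+1)/\varepsilon$ equal steps. The networks of Remark 3 have this property.*

*Proof.* Proposition 2 in Appendix C gives $\mathcal E(v_{\hat\theta})\le\bar\varepsilon$. Proposition 1 with $T=0$ then gives (a).

Both samplers move each point by at most $B$, so $W_2(\hat\pi_1,\pi_1)\le R$ always. This proves (2) when $\bar\varepsilon>1/2$. Otherwise, apply Theorem 3 with accuracy $\bar\varepsilon$. This gives (b), because the quantities in (1) decrease as $\varepsilon$ increases.

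By Lemma 6 in Appendix D, the Euler sampler is the exact flow of a $4\Lambda$-analytic field with error at most $2\bar\varepsilon$. Theorem 3 applied to that field gives (c). ∎

*Remark 4.* Part (a) is a modest sharpening of Theorem 1 by standard tools. The main gain is part (b). Consider the networks of Remark 3 with negligible $\varepsilon_{\rm app}$. Theorem 1 certifies Wasserstein error $\varepsilon$ from $e^{2L}L_\ell^2P/\varepsilon^2$ samples. Up to logarithms, Theorem 2 needs

$$
L^2L_\ell^2P\,\frac{R^2}{\varepsilon^2}\quad\text{in }W_1,\qquad
L^2L_\ell^2P\,\min\Big\{\frac{R^2+C_{\rm P}}{\varepsilon^2},\frac{R^4}{\varepsilon^4}\Big\}\quad\text{in }W_2 .
$$

The tolerable approximation error likewise changes from exponentially small to polynomially small.

## 5 Stability of the Learned Flow

Throughout this section Assumption 4 holds, $\|X_1\|_4<\infty$, and $v$ is $\Lambda$-analytic with $\Lambda\ge3$ and $|v|\le B$. Define

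$$
\zeta_t=v(\cdot,t)-v^*(\cdot,t),\qquad \varepsilon_t=\|\zeta_t(X_t)\|_2,\qquad S_t=\frac{\operatorname{div}(p_t\zeta_t)}{p_t}.
$$

The proof has three ingredients. Lemma 1 reduces the Hellinger error to $S_t$. Lemma 2 bounds $S_t$ when $\zeta_t$ is the conditional expectation of a small, smooth field. Lemma 3 supplies such a field.

### 5.1 Hellinger error along the flow

**Lemma 1.** *For $T<1$, we have $\mathsf H(\hat p_T,p_T)\le\frac12\int_0^T\|S_t(X_t)\|_2\,dt$.*

*Proof.* On $[0,T]$, the density $p_t$ is a Gaussian convolution with variance bounded below. It is positive and $C^1$ in $(t,x)$, and it solves the continuity equation classically.

Let $\Phi_t$ be the flow of $v$, and let $g_t=(p_t\circ\Phi_t)\det\nabla\Phi_t$. By Liouville's formula,

$$
\partial_tg_t=\big(\partial_tp_t+\operatorname{div}(p_tv)\big)\circ\Phi_t\cdot\det\nabla\Phi_t=(S_t\circ\Phi_t)\,g_t .
$$

A change of variables gives $\|\partial_t\sqrt{g_t}\|_{L^2(dx)}=\frac12\|S_t(X_t)\|_2$. The diffeomorphism $\Phi_T$ pushes $g_0$ to $\hat p_T$ and $g_T$ to $p_T$. Hence $\mathsf H(\hat p_T,p_T)=\mathsf H(g_0,g_T)$, and Minkowski's inequality finishes the proof. ∎

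### 5.2 Divergence of a conditional expectation

In the next two lemmas, $X=Y+hG$, where $h>0$ and $G\sim N(0,I_d)$ is independent of $Y$. Let $p$ be the density of $X$. Norms of functions of $(x,y)$ are evaluated at $(X,Y)$. The interpolation step below is a version of [4, Lemma 3.2].

**Lemma 2.** *Let $F(x,y)\in\mathbb R^d$ be smooth, with $\|\nabla_x^jF\|_2<\infty$ for all $j\ge0$. Suppose $f(x)=\mathbb E[F(X,Y)\mid X=x]$ is smooth. For every integer $k\ge2$,*

$$
\Big\|\frac{\operatorname{div}(pf)}p\Big\|_2\le\frac{1+\sqrt k}{h}\|F\|_2+\|F\|_2^{1-1/k}\|\nabla_x^kF\|_2^{1/k}.
$$

*Proof.* Test against a compactly supported smooth function of $X$, and integrate by parts in $G$ conditionally on $Y$. This gives

$$
\frac{\operatorname{div}(pf)}p(X)=\mathbb E\big[\operatorname{div}_xF-h^{-1}\langle G,F\rangle\,\big|\,X\big].
$$

The Gaussian divergence inequality [15, Proposition 1.3.1] states that

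$$
\mathbb E\big(\operatorname{div}u(G)-\langle G,u(G)\rangle\big)^2\le\mathbb E|u(G)|^2+\mathbb E|\nabla u(G)|^2.
$$

So the norm to be bounded is at most $\|F\|_2/h+\|\nabla_xF\|_2$.

Expand $F(Y+hG,Y)$ in Hermite polynomials of $G$. Let $a_j$ be the squared $L^2$ norm of the component of degree $j$. Then

$$
h^{2i}\|\nabla_x^iF\|_2^2=\sum_jj(j-1)\cdots(j-i+1)\,a_j .
$$

Use $j\le k+(j-k)_+$ and $(j-k)_+^k\le j(j-1)\cdots(j-k+1)$. Hölder's inequality yields

$$
h^2\|\nabla_xF\|_2^2\le k\|F\|_2^2+h^2\|F\|_2^{2-2/k}\|\nabla_x^kF\|_2^{2/k}.
$$

Take square roots. ∎

### 5.3 A smooth representation of the posterior mean

**Lemma 3.** *Let $Y$ have a smooth positive density $\rho$, with $\rho$ and $\nabla\rho$ bounded and $\|Y\|_2<\infty$. Let $b:\mathbb R^d\to\mathbb R^d$ satisfy $\mathfrak m_b(z)\le z/2$ for some $z>0$. Put $r=b-h^2\nabla\log\rho$, and suppose $\|r(Y)\|_2<\infty$. For every $\tau>0$ there is a smooth field $U(x,y)$, with $\|U\|_2<\infty$, such that:*

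1. *$\mathbb E[U(X,Y)\mid X]=\mathbb E[Y\mid X]$;*
2. *$\|U-\mathbb E[U\mid X]\|_2\le e^{-\tau/2}h\sqrt d+2\|r(Y)\|_2$;*
3. *$[U(\cdot,y)]_k\le k!\,(4/z)^k\,(z+2\tau|r(y)|)$ for all $k\ge1$ and all $y$.*

The field $b$ need not be a gradient, and no derivative of $r$ appears in the bounds.

*Proof.* Let $\mathsf B$ be a Brownian motion. For fixed $(x,y)$, solve

$$
d\xi_s=(x-\xi_s+b(\xi_s))\,ds+\sqrt2\,h\,d\mathsf B_s,\qquad\xi_0=y.
$$

Put $u_s(x,y)=\mathbb E\,\xi_s$ and define

$$
U(x,y)=u_\tau(x,y)-\int_0^\tau\nabla_yu_s(x,y)\,r(y)\,ds .
$$

*Claim 3.* Variation of constants gives

$$
\xi_s=(1-e^{-s})x+e^{-s}y+\int_0^se^{-(s-s')}b(\xi_{s'})\,ds'+\mathsf N_s,
$$

where the noise term $\mathsf N_s$ does not depend on $(x,y)$. Fix the noise and run Picard iteration from zero, regarding each iterate as a function of $(x,y)$.

The linear part has operator norm at most one. Suppose an iterate satisfies $\mathfrak m(z/2)\le z$ at all times. By Lemma 4, the next one satisfies

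$$
\mathfrak m(z/2)\le z/2+\mathfrak m_b(z)\le z.
$$

The bound passes to the limit and to the expectation. Thus, jointly in $(x,y)$,

$$
[u_s]_k\le z\,k!\,(2/z)^k.
$$

It follows that

$$
[U(\cdot,y)]_k\le z\,k!\,(2/z)^k+\tau|r(y)|\,z\,(k+1)!\,(2/z)^{k+1}.
$$

Claim 3 follows from $k+1\le2^k$.

*Claim 1.* The function $u_s$ has bounded derivatives of every positive order. It therefore solves the backward equation $\partial_su_s=\mathcal A_xu_s$, where

$$
\mathcal A_x=h^2\Delta_y+\langle x-y+b(y),\nabla_y\rangle.
$$

The law of $Y$ given $X=x$ has density $q_x(y)\propto\rho(y)e^{-|x-y|^2/(2h^2)}$. Hence

$$
h^2\nabla_y\log q_x=x-y+b-r.
$$

Both $q_x$ and $\nabla q_x$ have Gaussian decay, so integration by parts gives

$$
\frac d{ds}\int u_s\,q_x\,dy=\int(\mathcal A_xu_s)\,q_x\,dy=\int(\nabla_yu_s)\,r\,q_x\,dy .
$$

Integrate over $[0,\tau]$ and use $u_0(x,y)=y$.

*Claim 2.* The hypothesis on $b$ implies $[b]_1\le1/2$. Two solutions with the same $x$ and the same noise therefore approach each other at rate $1/2$, so $\|\nabla_yu_s\|_{\rm op}\le e^{-s/2}$. Consequently,

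$$
|U(x,y)-u_\tau(x,x)|\le e^{-\tau/2}|x-y|+2|r(y)| .
$$

This shows that $U$ is square integrable. Claim 2 follows because $\|X-Y\|_2=h\sqrt d$, and because $\mathbb E[U\mid X]$ is the best $L^2$ approximation of $U$ by a function of $X$. ∎

### 5.4 The stability theorem

**Theorem 3 (Stability).** *Under the conditions of this section, suppose $\mathcal E(v)\le\varepsilon\le1$. Let $T=1-1/\Lambda$, and let $\kappa,R$ be as in (1). Then*

$$
\mathsf H(\hat p_T,p_T)\le C\kappa\varepsilon, \tag{3}
$$

*and (2) holds with $\varepsilon$ in place of $\bar\varepsilon$.*

*Proof.* **Step 1: two noise levels.** Fix $t\in(0,T]$. Let $\eta=c_1/\Lambda$, with $c_1\le1/2$ to be chosen, and let $s=(1+\eta)t$. Then $1-s\ge(1-t)/2$. So $\alpha\asymp1-t$ and $\beta\asymp t$ throughout $[t,s]$, with constants independent of $c_1$.

Put $\vartheta=\beta_t/\beta_s\asymp1$. The derivative of $(\alpha/\beta)^2$ is $-2\alpha\omega/\beta^3$, so

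$$
h^2:=\alpha_t^2-\vartheta^2\alpha_s^2=\beta_t^2\int_t^s\frac{2\alpha_u\omega_u}{\beta_u^3}\,du\asymp\eta(1-t).
$$

Let $Y=\vartheta X_s$, with density $\rho$. Then $X=Y+hG$ has law $p_t$.

We have $\dot\beta_tX_t-\beta_tZ_t=\omega_tX_0$. Differentiating the two Gaussian convolution formulas for $p_t$ therefore gives

$$
\nabla\log p_t(x)=\frac{\beta_tv^*(x,t)-\dot\beta_tx}{\alpha_t\omega_t}=\frac{\mathbb E[Y\mid X=x]-x}{h^2}. \tag{4}
$$

The first equality also holds with $s$ in place of $t$.

**Step 2: the drift.** Put $\gamma=h^2/(\vartheta\alpha_s\omega_s)\asymp\eta$, and define

$$
b(y)=\gamma\big(\beta_sv(y/\vartheta,s)-\dot\beta_sy/\vartheta\big),\qquad z=\frac{\vartheta}{2\Lambda}.
$$

Then $\mathfrak m_b(z)\le\gamma(1+c_0)\le Cc_1/\Lambda$. Fix $c_1$, depending only on $c_0$, so that this is at most $z/2$.

By (4) at time $s$, the residual $r=b-h^2\nabla\log\rho$ satisfies $r(Y)=\gamma\beta_s\zeta_s(X_s)$. Put $\lambda=\alpha_t\omega_t/(\beta_th^2)\asymp\Lambda/t$. Since $1-t\ge1/\Lambda$, we obtain

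$$
\lambda\|r(Y)\|_2\le C\varepsilon_s,\qquad\lambda z\le\frac Ct,\qquad\lambda h\le\frac{C\Lambda}t,\qquad\frac1h\le C\Lambda. \tag{5}
$$

**Step 3: the divergence.** Set

$$
Q=\frac{d\Lambda}{t\varepsilon},\qquad k=\lceil\log Q\rceil\ge2,\qquad a=\varepsilon+\varepsilon_t+\varepsilon_s.
$$

Take $U$ from Lemma 3 with $\tau=2k$, and define

$$
F(x,y)=v(x,t)-\frac{\dot\beta_t}{\beta_t}x-\lambda\big(U(x,y)-x\big).
$$

Claim 1 and (4) give $\mathbb E[F\mid X]=\zeta_t(X)$. Claim 2 and (5) give

$$
\|F\|_2\le\varepsilon_t+\lambda\big(e^{-k}h\sqrt d+2\|r(Y)\|_2\big)\le Ca .
$$

By Claim 3, all $x$-derivatives of $F$ are square integrable. The linear terms vanish in the $k$th derivative, so Claim 3 and (5) give

$$
\|\nabla_x^kF\|_2\le\sqrt d\,k!\,(C\Lambda)^k\Big(\frac1t+k\varepsilon_s\Big)\le k!\,(C\Lambda)^k\,kQa\le(Ck\Lambda)^ka .
$$

The last step uses $Q\le e^k$. Lemma 2 and $1/h\le C\Lambda$ now yield

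$$
\|S_t(X_t)\|_2\le C\Lambda\log\Big(\frac{d\Lambda}{t\varepsilon}\Big)\big(\varepsilon+\varepsilon_t+\varepsilon_{(1+\eta)t}\big).
$$

In $L^2([0,T],dt)$, the last factor has norm at most $3\varepsilon$, and the logarithm has norm at most $C\log(d\Lambda/\varepsilon)$. Cauchy–Schwarz and Lemma 1 prove (3).

**Step 4: Wasserstein error at time $T$.** Write $p=p_T$, $\hat p=\hat p_T$ and $\mathsf H=\mathsf H(\hat p,p)$. Since $|\hat X_T|\le|\hat X_0|+B$, both laws have fourth moment at most $CR^4$. Leave their common mass in place and apply Cauchy–Schwarz. For $q\in\{1,2\}$, this gives

$$
W_q(\hat p,p)^q\le2^{q-1}\int|x|^q|\hat p-p|\,dx\le CR^q\mathsf H. \tag{6}
$$

Now suppose $C_{\rm P}<\infty$. Tensorization gives $C_{\rm P}(p)\le\alpha_T^2+\beta_T^2C_{\rm P}\le1+C_{\rm P}$. We use the transportation inequality of [16], which gives, for every probability measure $\nu\ll p$,

$$
W_2(\nu,p)^2\le4C_{\rm P}(p)\,\chi^2(\nu\|p).
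$$

Let $f=\hat p/p$, and put

$$
m=\int(f-4)_+\,dp,\qquad\nu=(\min\{f,4\}+m)\,p.
$$

Then $\nu$ is a probability measure. Pointwise, $(f-4)_+\le4(\sqrt f-1)^2$ and $(\min\{f,4\}-1)^2\le9(\sqrt f-1)^2$. Hence $m\le4\mathsf H^2$ and $\chi^2(\nu\|p)\le9\mathsf H^2$. In particular, $W_2(\nu,p)\le6\sqrt{1+C_{\rm P}}\,\mathsf H$.

Let $j=2+\lceil\log(1/\varepsilon)\rceil$, so that $\|\hat X_T\|_{2j}\le B+\sqrt{d+2j}\le CR$. To pass from $\hat p$ to $\nu$, it suffices to move $(f-4)_+p$ onto $mp$. By Hölder's inequality,

$$
W_2(\hat p,\nu)^2\le2m^{1-1/j}\|\hat X_T\|_{2j}^2+2m\|X_T\|_2^2\le CR^2\kappa^2\varepsilon^2 .
$$

Here we used (3) and $\varepsilon^{-2/j}\le e^2$. Therefore

$$
W_2(\hat p,p)\le C\big(R+\sqrt{C_{\rm P}}\big)\kappa\varepsilon. \tag{7}
$$

**Step 5: the final interval.** The field is $\Lambda$-Lipschitz and $1-T=1/\Lambda$. Proposition 1 gives $W_q(\hat\pi_1,\pi_1)\le e\,(W_q(\hat p,p)+\varepsilon)$. Insert (3), (6) and (7). ∎

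## 6 Sharpness of the Bounds

Both results in this section are proved in Appendix E.

**Theorem 4 (Lower bounds for stability).** *Take $\pi_0=\pi_1=N(0,I_d)$ and the sin/cos schedule, so that $p_t=N(0,I_d)$ and $v^*=0$.*

*(a) Let $d=1$, $\Lambda\ge3$, $\varepsilon\le1/e$ and $\Lambda\varepsilon\log(1/\varepsilon)\le1/8$. Some bounded $\Lambda$-analytic field has $\mathcal E(v)\le\varepsilon$ and $\mathsf H(\hat p_T,p_T)\ge\kappa\varepsilon/32$ at $T=1-1/\Lambda$.*

*(b) Let $N\ge2$ be an integer, $d>500N$ and $1\le A\le3^N$. There is a field that is $C3^N$-analytic, $C(N+A)$-Lipschitz in $x$, and bounded by $CN^{3/2}+A$, such that*

$$
\mathcal E(v)\le CN^{3/2}3^{-N},\qquad W_1(\hat\pi_1,\pi_1)\ge A/12 .
$$

Part (a) shows that (3) is sharp up to a constant when $d=1$.

Part (b) has two consequences. With $A=1$, the ratio $W_1/\mathcal E(v)$ is exponential in the Lipschitz constant. So Theorem 3 fails if analyticity is replaced by a Lipschitz bound. With $A\ge\sqrt d+N^{3/2}$, we have $R\asymp A$ and $\kappa\varepsilon\le CN^{5/2}$. So the bound $W_1\le CR\kappa\varepsilon$ is sharp up to a power of $\log\Lambda$.

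**Theorem 5 (Minimax lower bound).** *For every $K\ge e^2$ there are a class with $d=P=1$ and a family of targets with the following properties. Assumptions 1, 2, 4 and 5 hold, with Grönwall factor $K$ and*

$$
\Lambda=4\log K,\qquad\sigma,B,\Gamma\le C\sqrt{\log K}.
$$

*Every target has $\varepsilon_{\rm app}=0$ and $C_{\rm P}\le CK$. For every $n$ and every estimator $\tilde\pi$, some target satisfies, with probability at least $3/8$,*

$$
W_2(\tilde\pi,\pi_1)\ge\frac c{\sqrt{\log K}}\min\Big\{\sqrt{K/n},\ n^{-1/4}\Big\}.
$$

*The same statement holds for $W_1$ with lower bound $cn^{-1/2}$.*

On this family, Theorem 2(b) matches both bounds up to powers of $\log(nK)$. In particular, no estimator has $W_2$ sample complexity $\operatorname{poly}(\Lambda)\,\widetilde O(\varepsilon^{-2})$ on it. The minimum in (2) is therefore a feature of the problem.

## 7 Conclusion

For Gaussian paths and tanh or sigmoid networks, the exponential factor in [1] can be removed without changing the estimator or the sampler. In $W_1$ it is replaced by a polynomial for every sub-Gaussian target. In $W_2$ the remaining obstruction is the Poincaré constant of the target, and it costs at most the passage from $\varepsilon^{-2}$ to $\varepsilon^{-4}$.

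Three limitations remain. As in [1], we assume exact ERM and do not bound $\varepsilon_{\rm app}$. Our bound on $\Lambda$ is a product of layer norms, which can exceed the Lipschitz constant of a particular trained network. Finally, our lower bounds do not settle the optimal powers of $P$, $d$ and $\Lambda$ in the sample complexity.

# Appendix

## A Related Work

**Deterministic samplers.** The closest earlier result is by Huang, Huang and Lin [3]. They avoid Grönwall's inequality by bounding total variation along characteristics and then interpolating derivatives of the score error. We follow that outline. Their bound is sublinear in the error and polynomial in $d$, although their experiments show linear behavior. They assume entrywise derivative bounds, whereas we use the operator norms supplied by spectral constraints.

Yakovlev, Markovich and Puchkin [4] obtain Jacobian estimates from weighted interpolation at logarithmic order, again with powers of the dimension. Li et al. [11] assume a Jacobian error bound. The KL bounds of [5, 6] require regularity of the true field. The work [5] also shows that small oscillations can keep the KL error large. Theorem 4(b) uses such an oscillation as the first stage of a cascade that produces a large Wasserstein error.

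To our knowledge, the representation in Lemma 3, the resulting logarithmic dependence on $d$, and the bounds (2) are new.

**Other ways around the exponential.** One-sided Lipschitz bounds give strong results for regular targets and suitably constrained fields [8, 9]. Stochastic samplers need no regularity of the fitted field [10]. Those works also treat approximation or discretization rates that we do not address.

**Borrowed tools.**

- Lemma 1 rests on the classical unitary evolution of square-root densities, which is used for flow models in [19].
- Lemma 3 uses the generator form of Stein's method [17]. Its diffusion approximates the conditional law sampled by the restricted Gaussian oracle of [18].
- Derivative bounds for sigmoid networks by the Faà di Bruno formula appear in [20].
- A Wasserstein comparison that needs no population flow, as in Proposition 1, appears in [5].
- Appendix C combines the truncation of [1] with a standard least-squares argument [21, Chapter 11].

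## B Consequences of the Architectural Assumptions

For the networks of Remark 1, with width at most $w$ and hidden outputs in $[-\bar b,\bar b]$, Corollaries 1–4 of [1] give Assumption 2 after dividing $\theta$ by $V\sqrt P$. The constants are

$$
B=V\sqrt{1+w\bar b^2},\qquad \Gamma=V\sqrt P\,D\sqrt{2+w\bar b^2}\,\max\{1,L_\phi V\}^{D-1}.
$$

Time is an input coordinate, so these networks are also $L$-Lipschitz in $t$.

**Lemma 4 (Majorant rules).**

1. *$\mathfrak m_{f\circ g}\le\mathfrak m_f\circ\mathfrak m_g$, coefficient by coefficient.*
2. *If $\phi$ acts coordinatewise, then $[\phi]_k\le\sup|\phi^{(k)}|$.*
3. *For scalar $\chi$, we have $\mathfrak m_{\chi f}\le\|\chi\|_\infty\mathfrak m_f+\|f\|_\infty\mathfrak m_\chi+\mathfrak m_\chi\mathfrak m_f$.*
4. *The majorant is subadditive. For fixed $z>0$, a bound $\mathfrak m_f(z)\le a$ is preserved under averages and pointwise limits.*

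*Proof.* The Faà di Bruno formula expresses $\nabla^k(f\circ g)$ as a sum over partitions $\Pi$ of $\{1,\dots,k\}$. The term for $\Pi$ is

$$
\nabla^{|\Pi|}f(g)\circ\bigotimes_{J\in\Pi}\nabla^{|J|}g,
$$

composed with a permutation of tensor factors. Permutations are isometries, and operator norms multiply under tensor products. Hence

$$
[f\circ g]_k\le\sum_\Pi[f]_{|\Pi|}\prod_{J\in\Pi}[g]_{|J|}.
$$

The right side is the $k$th derivative of $\mathfrak m_f\circ\mathfrak m_g$ at zero, which proves rule 1.

For rule 2, $\nabla^k\phi(x)$ sends a tensor $\mathsf T$ to $(\phi^{(k)}(x_i)\mathsf T_{i\cdots i})_i$. Rule 3 is the Leibniz formula. Rule 4 follows from the triangle inequality and, for limits, from the Arzelà–Ascoli theorem applied to each derivative and Fatou's lemma. ∎

**Lemma 5 (Networks are analytic).** *Suppose the activations satisfy $\sup|\phi^{(k)}|\le L_\phi\,k!\,a_\phi^{k-1}$ for all $k\ge1$. Then Assumption 5 holds with*

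$$
\Lambda=\max\{3,L,\Lambda_0\},\qquad\Lambda_0=a_\phi V\sum_{j=0}^{D-2}(L_\phi V)^j .
$$

*One may take $(L_\phi,a_\phi)=(1,2)$ for tanh and $(1/4,1)$ for the sigmoid. In both cases $\Lambda\le2L$ when $L_\phi V\ge2$.*

*Proof.* By Lemma 4, the majorant of a hidden layer is dominated coefficientwise by $L_\phi Vz/(1-a_\phi Vz)$. Substituting $A_1z/(1-B_1z)$ into $A_2z/(1-B_2z)$ gives

$$
\frac{A_1A_2z}{1-(B_1+A_1B_2)z}.
$$

By induction, the majorant of the network is dominated by $Lz/(1-\Lambda_0z)$. Thus $[v_\theta(\cdot,t)]_k\le k!\,L\Lambda_0^{k-1}$. If $L_\phi V\ge2$, summing the geometric series gives $\Lambda_0\le a_\phi L$.

We have $|\tanh|\le1$ on the strip $|\operatorname{Im}z|\le\pi/4$. For $k\ge2$, Cauchy's estimate gives $|\tanh^{(k)}|\le k!(4/\pi)^k\le k!\,2^{k-1}$ on $\mathbb R$. Also $|\tanh'|\le1$. The sigmoid is $\frac12+\frac12\tanh(x/2)$, which gives its constants. ∎

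## C Proof of the Statistical Error Bound

**Proposition 2.** *Under Assumptions 1–3, with probability at least $1-\delta$,*

$$
\mathcal E(v_{\hat\theta})\le\sqrt{\varepsilon_{\rm app}}+4L_\ell\sqrt{H_n/n}.
$$

*Proof.* Write $\mathcal E_\theta=\mathcal E(v_\theta)$, and let $\theta^*$ minimize it. Put $\ell_\theta=|v_\theta(X_t,t)-Z_t|^2$ with $t$ uniform. Then $\mathbb E(\ell_\theta-\ell_{\theta^*})=\mathcal E_\theta^2-\mathcal E_{\theta^*}^2$.

*Truncation.* Let $\varrho=\max\{|X_0|,|X_1|\}$. A $1/2$-net of the sphere gives $\Pr(\varrho>r)\le4\cdot5^de^{-r^2/(4\sigma^2)}$. With $\delta'=\delta/(2n^2)$, it follows that $\Pr(\varrho>M)\le\delta'$. Integrating the tail gives $\mathbb E[\varrho^2;\varrho>M]\le2M^2\delta'$. Therefore

$$
\mathbb E\big[(B+|Z_t|)^2;\varrho>M\big]\le\big(2(B+c_Z)^2+16c_Z^2M^2\big)\delta'\le L_\ell^2/n .
$$

Let $g_\theta=(\ell_\theta-\ell_{\theta^*})\mathbf 1_{\varrho\le M}$. On $\{\varrho\le M\}$, the loss lies in $[0,L_\ell^2/4]$ and is $L_\ell$-Lipschitz in the prediction. Hence

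$$
|g_\theta|\le\frac{L_\ell^2}4,\qquad\|g_\theta\|_2\le L_\ell(\mathcal E_\theta+\mathcal E_{\theta^*}),\qquad\mathcal E_\theta^2-\mathcal E_{\theta^*}^2\le\mathbb Eg_\theta+\frac{L_\ell^2}n .
$$

*Concentration.* Take a net of $\Theta$ of radius $L_\ell/(n\Gamma_M)$, with at most $(1+2n\Gamma_M/L_\ell)^P$ points. Each $g_\theta$ is uniformly within $L_\ell^2/n$ of $g_{\theta'}$ for some net point $\theta'$.

Let $\mathbb E_n$ denote the sample mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$, all net points satisfy

$$
(\mathbb E-\mathbb E_n)g_{\theta'}\le\|g_{\theta'}\|_2\sqrt{2H_n/n}+L_\ell^2H_n/n .
$$

With probability at least $1-\delta/2$, all samples have $\varrho\le M$, and then $\mathbb E_ng_{\hat\theta}\le0$.

Put $u=L_\ell\sqrt{H_n/n}$. On both events, using $H_n\ge1$,

$$
\mathcal E_{\hat\theta}^2-\mathcal E_{\theta^*}^2\le\sqrt2\,u\,(\mathcal E_{\hat\theta}+\mathcal E_{\theta^*})+6u^2 .
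$$

Suppose $\mathcal E_{\hat\theta}-\mathcal E_{\theta^*}>4u$. Dividing by $\mathcal E_{\hat\theta}+\mathcal E_{\theta^*}>4u$ gives $\mathcal E_{\hat\theta}-\mathcal E_{\theta^*}<3u$, a contradiction. ∎

## D Discretization Error

**Lemma 6.** *Let $v$ be $\Lambda$-analytic, $\Lambda$-Lipschitz in $t$, and bounded by $B$. For $N\ge4\Lambda$, the $N$-step Euler scheme is the exact flow of a $4\Lambda$-analytic field $w$ with $|w|\le B$ and $|w-v|\le\Lambda(B+1)/N$.*

*Proof.* Write $t=j/N+s$ with $0\le s<1/N$. Define $w(x,t)$ as the fixed point of the contraction $w\mapsto v(x-sw,j/N)$. The Euler segment $s\mapsto y+sv(y,j/N)$ solves the ODE with field $w$. The two uniform bounds follow directly from the fixed-point equation.

Iterate the contraction from zero. Suppose an iterate has $\mathfrak m(1/(4\Lambda))\le1$. Since $s\le1/(4\Lambda)$, the next one has

$$
\mathfrak m\big(1/(4\Lambda)\big)\le\mathfrak m_{v(\cdot,j/N)}\big(1/(4\Lambda)+s\big)\le1.
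$$

The bound passes to the limit by Lemma 4, and it implies $[w(\cdot,t)]_k\le k!(4\Lambda)^k$. ∎

## E Lower Bounds

### E.1 Proof of Theorem 4(a)

Let $\nu=\Lambda\log(1/\varepsilon)$ and $v(x,t)=\varepsilon\sin(\nu x)$. This field is $\Lambda$-analytic because $\log^k(1/\varepsilon)/k!\le1/\varepsilon$.

Since $|\nu\hat X_t-\nu\hat X_0|\le1/8$ and $\nu\ge3$,

$$
\mathbb E\sin^2(\nu\hat X_t)\ge\tfrac12(1-e^{-2\nu^2})-\tfrac18\ge\tfrac14.
$$

Along the flow, $\partial_t\cos(\nu\hat X_t)=-\varepsilon\nu\sin^2(\nu\hat X_t)$. Because $p_T=p_0$ and $T\ge1/2$,

$$
2\mathsf H(\hat p_T,p_T)\ge\int|\hat p_T-p_T|\ge\mathbb E\cos(\nu\hat X_0)-\mathbb E\cos(\nu\hat X_T)\ge\varepsilon\nu/8 .
$$

Finally, $\Lambda\le1/\varepsilon$ gives $\kappa\le2\nu$. ∎

### E.2 Proof of Theorem 4(b)

A very small field first pushes the sample close to a fine lattice. Such configurations are exponentially rare under $p_t$, so the loss barely sees what happens there. The field then triples the lattice spacing $N$ times.

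**Construction.** Put $m=250N$, $\lambda=18N$ and $h_j=3^{j-N}$ for $0\le j\le N$. Let $x^{(j)}\in\mathbb R^m$ denote the first $m$ coordinates of $x$ when $j$ is even, and the next $m$ when $j$ is odd. Define

$$
f_h(u)=-\frac h{2\pi}\sin\frac{2\pi u}h,\qquad a_j(x)=\frac1m\sum_{i=1}^m\cos\frac{2\pi x^{(j)}_i}{h_j},\qquad\chi_j=\psi\circ a_j .
$$

Here $f_h$ acts coordinatewise. The gate $\psi$ is the distribution function of ${\rm Unif}[3/8,5/8]*N(0,\varsigma^2)$, with $\varsigma^2=1/(320N)$. It satisfies

$$
\psi(1/2)=1/2,\qquad\psi(1/4)^2\le e^{-5N},\qquad\sup|\psi^{(k)}|\le4\,k!\,\varsigma^{1-k}.
$$

The field acts in stages. Coordinates that are not mentioned have zero velocity.

- On $[0,1/3)$, both blocks move with velocity $\lambda f_{h_0}$.
- The interval $[1/3,2/3)$ is divided into $N$ equal stages. In stage $j$, the block $x^{(j)}$ moves with velocity $\lambda\chi_{j-1}(x)f_{h_j}(x^{(j)})$.
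- On $[2/3,1]$, the coordinate $x_d$ moves with velocity $A\chi_N(x)$.

Since $|f_h|\le h\sqrt m/(2\pi)$ on $\mathbb R^m$, we have $|v|\le CN^{3/2}+A$.

**Velocity error.** Under $N(0,I_d)$, we have $\mathbb Ea_j=e^{-2\pi^2/h_j^2}\le1/20$. Hoeffding's inequality gives $\Pr(a_j\ge1/4)\le e^{-m/50}=e^{-5N}$. Hence $\mathbb E\chi_j^2\le2e^{-5N}\le2\cdot81^{-N}$, and

$$
\mathcal E(v)^2\le CN^39^{-N}+C(N^3+A^2)81^{-N}\le CN^39^{-N}.
$$

**Displacement.** Call a real number *$h$-aligned* if it lies within $h/6$ of $h\mathbb Z$. For such a number $u$, we have $\cos(2\pi u/h)\ge1/2$. Alignment is equivalent to $|\tan(\pi u/h)|\le1/\sqrt3$. Under $\dot u=\mu f_h(u)$, the quantity $\tan(\pi u/h)$ decays like $e^{-\mu t}$.

At time $1/3$, a block coordinate is therefore $h_0$-aligned unless it started within $h_0e^{-6N}$ of $h_0(\mathbb Z+\frac12)$. For standard normal $u$, the density of $u/h_0$ modulo one is at most $2$. So all $2m$ coordinates are aligned with probability at least $1-8me^{-6N}\ge1/2$.

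On this event, we claim that $x^{(j)}$ is $h_j$-aligned after stage $j$. We argue by induction. During stage $j$, the block $x^{(j-1)}$ is fixed and $h_{j-1}$-aligned. So $\chi_{j-1}$ is constant and at least $1/2$.

At the start of the stage, $x^{(j)}$ is $h'$-aligned for some $h'\in\{h_j/3,h_j/9\}$. Since $h_j(\mathbb Z+\frac12)\subset h'(\mathbb Z+\frac12)$, each of its coordinates $u$ is at distance at least $h_j/27$ from $h_j(\mathbb Z+\frac12)$. Thus $|\tan(\pi u/h_j)|\le9$. The stage multiplies this by at most $e^{-3}$, and $9e^{-3}<1/\sqrt3$. This proves the claim.

It follows that $x_d$ increases by at least $A/6$ with probability at least $1/2$, and it never decreases. Its final mean is at least $A/12$, which bounds $W_1$ from below.

**Regularity.** Let $z\le h_0/30$. Lemma 4 gives

$$
\mathfrak m_{f_{h_j}}(z)\le2z,\qquad \mathfrak m_{a_j}(z)\le\frac{4\pi z}{h_j\sqrt m}\le\frac\varsigma2.
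$$

Since $\mathfrak m_\psi(y)\le8y$ for $y\le\varsigma/2$, we get $\mathfrak m_{\chi_j}(z)\le32\pi z/(h_j\sqrt m)\le1$. The product rule then gives

$$
\mathfrak m_{\chi_{j-1}f_{h_j}}(z)\le2z+48z+2z.
$$

Hence $\mathfrak m_{v(\cdot,t)}(z)\le C(N+A)z$ for all $t$, which gives the Lipschitz bound. At $z=c3^{-N}$ the right side is at most one, which gives analyticity. ∎

### E.3 Proof of Theorem 5

**The family.** Let $r=\sqrt{2\log K}\ge2$, and use the sin/cos schedule with a standard Gaussian base. For $\theta\in[-1,1]$, let $\pi^\theta$ be the law of $rS+G$. Here $G\sim N(0,1)$, and $S$ is an independent sign with $\Pr(S=\pm1)\propto e^{\pm\theta}$.

The Gaussian parts of $X_t$ and $Z_t$ are independent, so the true velocity is

$$
v_\theta(x,t)=r\dot\beta_t\tanh(r\beta_tx+\theta).
$$

Take these fields as the class. Then $\varepsilon_{\rm app}=0$, $B=\Gamma=\pi r/2$ and $\sigma\le Cr$. Also $L_t=r^2\beta_t\dot\beta_t$, whose integral is $\log K$. The tanh bounds of Lemma 5 give $\Lambda=2r^2$.

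For an even density $p$ on $\mathbb R$, Muckenhoupt's criterion [22, §4.5] states that

$$
C_{\rm P}(p)\le4\sup_{x>0}\Big(\int_x^\infty p\Big)\Big(\int_0^x\frac1p\Big).
$$

For $\pi^0$, the first factor is at most $e^{-(x-r)_+^2/2}$. The second is at most

$$
2\sqrt{2\pi}\int_{-r}^{x-r}e^{u^2/2}du\le C\big(e^{r^2/2}+e^{(x-r)_+^2/2}\big).
$$

So $C_{\rm P}(\pi^0)\le CK$. The ratio $d\pi^\theta/d\pi^0$ is bounded above and below by absolute constants, so $C_{\rm P}(\pi^\theta)\le CK$ as well.

**Separation.** Let $a=1/(4\sqrt n)$. Comparing means gives $W_1(\pi^a,\pi^{-a})\ge2r\tanh a\ge a$.

For $W_2$, let $g(x)$ be $rx$ clipped to $[-1,1]$. Then

$$
\int g\,d(\pi^a-\pi^{-a})=2\tanh(a)\,\mathbb Eg(r+G)\ge a,
$$

because $\mathbb Eg(r+G)\ge1-2\Pr(G<-3/2)>0.8$.

If $|x|>2/r$ and $g(x)\ne g(y)$, then $|x-y|\ge1/r$. So for all $x,y$,

$$
|g(x)-g(y)|\le r|x-y|\,\mathbf 1_{|x|\le2/r}+2r^2|x-y|^2 .
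$$

The density of $\pi^a$ on $[-2/r,2/r]$ is at most $3e^{-r^2/2}$, so this interval has mass at most $6/K$. Integrate the last inequality against an optimal coupling, and write $W=W_2(\pi^a,\pi^{-a})$. This gives

$$
a\le rW\sqrt{6/K}+2r^2W^2,
$$

and hence $W\ge(c/r)\min\{a\sqrt K,\sqrt a\}$.

**Testing.** The training data depend on $\theta$ only through the $n$ signs. The KL divergence between the data laws at $\theta=\pm a$ is therefore at most $2na\tanh a\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

In either Wasserstein metric, the open balls around $\pi^a$ and $\pi^{-a}$ with radius half their distance are disjoint. Under at least one of the two targets, any estimator therefore misses the corresponding ball with probability at least $3/8$. ∎
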